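# Planning Width, Memory, and Time: A Tight Trade-off with Simulators

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning problems of width $k$ over $N$ atoms are solved optimally in polynomial time by the algorithm IW($k$), which keeps a table with one entry for each tuple of up to $k$ atoms. We determine how far this memory can be reduced when the problem is accessed through a simulator. Fix $k\ge2$ and assume a polynomial branching factor. Let $N\log N\le S\le N^k$, let $\rho=N^k/S$, and let $L\ge\log^3N$ bound the length of optimal plans. We show that the best running time achievable with $O(S)$ bits is $\rho^{\Theta(\log\min\{L,\rho\})}$, up to factors polynomial in $N$. The lower bound needs no complexity assumption. It holds for randomized planners, for problems with branching factor two and a unique plan, and even if the memory is preloaded after an unlimited study of the simulator. The upper bound is a deterministic algorithm that also applies to STRIPS problems and to the subproblems defined by sketches. Thus polynomial time is possible with $N^k/2^{c\sqrt{\log N}}$ bits for every constant $c$, and no simulator-based planner can save more and remain polynomial.

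## 1. Introduction

Width-based search prunes the states that make no small tuple of atoms true for the first time (Lipovetzky & Geffner, 2012). The test looks only at states, so it can be used when the actions are available only through a simulator (Francès et al., 2017). Bonet and Geffner (2024) explain why this pruning is often safe: many domains have optimal general policies that can be tracked with small tuples, and IW($k$) solves such problems without being told the policy. They extend the guarantee to problems that a sketch splits into subproblems of width $k$. In both cases the time is polynomial and the space is $O(bN^k)$, for $N$ atoms and branching factor $b$.

The space bound is a practical obstacle, and it has motivated replacing the novelty table by samples and Bloom filters (Singh et al., 2021). It is natural to ask whether the table is really needed. Could another algorithm solve all problems of width $k$ in polynomial time with much less memory, perhaps by hashing states, recomputing them, or learning about the domain beforehand?

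We answer this question for planners that use a simulator. If the memory is a factor $\rho$ smaller than $N^k$ bits, and still at least $N\log N$ bits, the worst-case time is $2^{\Theta(\log^2\rho)}$ up to polynomial factors. Polynomial time therefore survives a saving of $2^{O(\sqrt{\log N})}$ and no larger one. A saving of $N^\epsilon$ forces superpolynomial time even when plans have polylogarithmic length.

The closest earlier results concern reachability in directed graphs: the algorithm of Barnes, Buss, Ruzzo, and Schieber (1998), and the lower bound of Edmonds, Poon, and Achlioptas (1999). We borrow from both, but neither settles the question. The algorithm assumes that the name of a vertex determines its successors, whereas a tuple can be true in exponentially many states. The lower bound restricts algorithms to moving pebbles, and it is not tight in the range of memory where time stops being polynomial. Our lower bound has neither limitation.

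We first review width and define the planners considered. We then give the algorithm and the lower bound, and end with the meaning of the results, their limitations, and related work.

## 2. Planning, Width, and Simulators

A planning problem $P$ has $N$ atoms, an initial state, and a goal. States are sets of atoms. Each state has an ordered list of at most $b$ successors, and an action is a position in this list. The *cost* of $P$ is the length of a shortest plan. A *tuple* is a set of atoms. Its cost and its optimal plans are those of the problem that has the tuple as its goal.

**Definition 1** (Width; Bonet & Geffner, 2024). *A set $T$ of reachable tuples is **admissible** if*

1. *one of its tuples holds initially, and*
2. *each optimal plan for a tuple in $T$ either is an optimal plan for $P$, or becomes an optimal plan for another tuple in $T$ when a suitable action is appended.*

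*We write $w(P)\le k$ if $P$ is solvable in at most one step or has an admissible set of tuples with at most $k$ atoms each.*

A *simulator* takes a set of atoms and a position, and returns the corresponding successor or reports that there is none. A read-only STRIPS description of polynomial size provides a simulator that uses polynomial time and $O(N)$ bits.

**Definition 2** (Planners). *A planner with $S$ bits of memory receives $N$, $k$, the initial state, and the goal. In each step it calls the simulator on any set of atoms, appends one action to a write-only output, or idles. Its move is an arbitrary function of the input, the step number, a random string, and the memory. The new memory is an arbitrary function of these and of the simulator's reply. The planner **solves** $P$ if its output is a plan for $P$.*

Computation between steps is free, so lower bounds in this model apply to ordinary programs. Our upper bound is an ordinary program, and all its time and workspace are counted.

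Throughout, $k$ is fixed, logarithms are binary, and $\rho=N^k/S$.

## 3. Searching without the Novelty Table

Let $P$ have cost $C$ and an admissible set $T$ of tuples of size at most $k$. The algorithm does not know $T$.

A *node* is an applicable action sequence, and its *depth* is its length. A node satisfies the tuples that hold in its last state. It is **good** if it is an optimal plan for a tuple in $T$. In particular, if $t\in T$ has cost $i$, then *every* node of depth $i$ that satisfies $t$ is good.

**Lemma 3** (Good nodes). *The root is good. A good node of depth less than $C$ has a good child, and a good node of depth $C$ is a plan.*

*Proof.* The first two claims restate Definition 1. Now extend a good node by good children for as long as it is not an optimal plan for $P$. The tuples met have increasing costs and $T$ is finite, so this ends in an optimal plan, which has depth $C$. If the node had depth $C$ to begin with, no extension took place. ∎

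### 3.1 Probes

There are $m=O(N^k)$ tuples of size at most $k$. We split them, in lexicographic order, into $g=\lceil m/c\rceil$ *classes* of at most $c$ tuples. Algorithm 1 looks $d$ steps ahead while handling one class at a time.

> **Algorithm 1: Cover$(X,d,j)$**
>
> **Input:** a list $X$ of at most $c$ nodes of equal depth, $d\ge1$, and a class $j$
>
> 1. Let $Z$ be a table with one empty slot for each tuple in class $j$.
> 2. If $d=1$, store in each slot $t$ the first child of a node in $X$ that satisfies $t$, if there is one.
> 3. Otherwise, for $h=1,\dots,g$:
>    - let $Y$ be the nodes in Cover$(X,\lfloor d/2\rfloor,h)$;
>    - copy each entry of Cover$(Y,\lceil d/2\rceil,j)$ into the same slot of $Z$, if that slot is empty.
> 4. Return $Z$.

**Lemma 4** (Covering). *Let the nodes in $X$ have depth $i$. A node returned in slot $t$ has depth $i+d$ and satisfies $t$. If $X$ contains a good node and $i+d\le C$, there is a tuple $t\in T$ of cost $i+d$ whose slot is filled when $j$ is the class of $t$.*

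*Proof.* The first claim is immediate. We prove the second by induction on $d$. For $d=1$, a good child exists by Lemma 3. It is optimal for some $t\in T$, so slot $t$ is filled.

For $d>1$, induction gives a class $h$ for which $Y$ contains a good node. This list $Y$ does not depend on $j$. Applying the induction hypothesis to $Y$ gives a tuple $t\in T$ of cost $i+d$ whose slot is filled in Cover$(Y,\lceil d/2\rceil,j)$, for $j$ the class of $t$. Hence $Z[t]$ is nonempty after iteration $h$. ∎

We write $\mathrm{Probe}(u,d,t)$ for the entry in slot $t$ of Cover$(\{u\},d,j)$, where $j$ is the class of $t$. It may be undefined. As the procedure is deterministic, the triple $(u,d,t)$ identifies the resulting node even though $t$ alone does not.

### 3.2 Checkpoints

The search runs in phases $p=0,1,\dots$ with a parameter $D$. Phase $p$ starts from a set $K_p$ of nodes of a common depth $i_p$, called *checkpoints*.

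For $1\le d<2D$, a tuple $t$ is *seen at depth $i_p+d$* in phase $p$ if $\mathrm{Probe}(u,d,t)$ is defined for some $u\in K_p$. It is **new at $(p,d)$** if, in addition, it is not seen at a smaller depth in phase $p$ or in any earlier phase. These facts are never stored. They are recomputed from the checkpoints whenever they are needed.

> **Algorithm 2: Checkpoint Search**
>
> 1. If the initial state or one of its successors is a goal state, output a shortest plan and halt.
> 2. Let $K_0$ contain just the root. For $p=0,1,\dots$:
>    - (a) For $d=1,\dots,2D-1$: if $\mathrm{Probe}(u,d,t)$ is a plan for some $u\in K_p$ and some $t$, output it and halt.
>    - (b) Choose $d\in\{D,\dots,2D-1\}$ with the fewest tuples new at $(p,d)$.
>    - (c) For each such tuple $t$, put one defined node $\mathrm{Probe}(u,d,t)$, with $u\in K_p$, into $K_{p+1}$.
>    - (d) If $K_{p+1}$ is empty, return FAILURE.

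**Theorem 5** (Upper bound). *Let $k\ge2$, let $b$ be polynomial in $N$, and let $N\log N\le S\le N^k$. For suitable $c$ and $D$, Algorithm 2 outputs an optimal plan for every problem of width at most $k$ and cost at most $L$, using $O(S)$ bits and time*

$$N^{O(1)}\,\rho^{\,O(\log\min\{L,\rho\})}.$$

*The constant in the exponent of $\rho$ does not depend on $k$.*

*Proof.* **Optimality.** Line 1 handles $C\le1$. Otherwise we show that each phase starts with a good checkpoint of depth $i_p<C$. This is true for $p=0$.

Suppose that $C<i_p+2D$. By Lemmas 3 and 4, line (a) finds a plan at $d=C-i_p$, and there is no shorter plan to find.

Suppose instead that $C\ge i_p+2D$. For the $d$ chosen in line (b), Lemma 4 gives a tuple $t\in T$ of cost $i_p+d<C$ that is seen at that depth. It cannot be seen at a smaller depth, so it is new. The checkpoint stored for it is good, whichever $u$ is used.

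**Number of checkpoints.** A tuple is new at no more than one pair $(p,d)$ with $d\ge D$. Within a phase this follows from the definition. Also, if it is new at $(p,d)$, it is seen at a depth below $i_p+2D$, while pairs $(p',d')$ with $p'>p$ and $d'\ge D$ refer to depths of at least $i_p+2D$. Line (b) takes the smallest of $D$ counts, so

$$\sum_{p\ge1}|K_p|\le m/D .$$

**Space.** Set

$$D=\lceil\rho\log N\rceil,\qquad \sigma=\min\{N,\;D\lceil\log N\rceil\},\qquad c=\lfloor S/(\sigma\log N)\rfloor\ge1 .$$

A checkpoint is stored as a pointer to $u$ together with $d$ and $t$. This takes $O(\log N)$ bits, and $O(S)$ bits in total. Its state is recovered by running the probes of its ancestors one after another, starting from the root.

Inside a probe from $u$, a node is stored either as its last state or as its action sequence from $u$, whichever is shorter. This takes $O(\sigma)$ bits. The recursion has $O(\log N)$ levels with a constant number of tables each, for a total of $O(c\sigma\log N)=O(S)$ bits.

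The plan is output probe by probe. If nodes are stored as states, we obtain the $e$-th action of a probe by repeating the probe with each node carrying its $e$-th action as a tag.

**Time.** All loops, recomputations included, make $N^{O(1)}$ probes, each with $d\le\min\{L,2D\}$. A probe takes time $N^{O(1)}(2g)^{\lceil\log d\rceil}$, and $g=O(\rho^2\log^3N)$.

If $\rho<\log N$, the factor $(2g)^{\lceil\log d\rceil}$ is $2^{O((\log\log N)^2)}=N^{o(1)}$. Otherwise $2g=O(\rho^5)$ and $2D=O(\rho^2)$, so this factor is $\rho^{O(1+\log\min\{L,\rho\})}$. ∎

### 3.3 Sketches

Bonet and Geffner (2024) show that a feature-acyclic sketch of width at most $k$ over linear features, $\ell$ of them numerical, splits each problem into $O(N^\ell)$ consecutive subproblems of width at most $k$. Each subproblem asks for a goal state or for a subgoal of the current state. Their algorithm SIW$_R$ solves the subproblems in $O(bN^k)$ space.

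**Corollary 6** (Sketches). *Let $k$, $b$, and $S$ be as in Theorem 5. Given such a sketch for a class of problems, every problem in the class can be solved with $O(S)$ bits in time $N^{O(1)}2^{O(\log^2\rho)}$.*

*Proof.* Use Algorithm 2 in place of IW within SIW$_R$. It needs the goal only as a test on states, and linear features can be evaluated within the available space. It returns a nearest goal or subgoal, and hence a successor whenever one qualifies, as the definition of the induced subproblems requires. ∎

## 4. A Lower Bound

The hard problems contain many parallel tracks, and the planner must follow one of them. At each junction, the correct continuation is listed among false ones that are shared with other tracks. A table of visited vertices makes this sharing useful, since no false track has to be explored twice. Without the table, false tracks must be followed to their ends again and again. Each of them contains junctions of the same kind.

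### 4.1 Mazes

Let $d\ge1$ and $z\ge3$ be integers, and let $B\ge64$ be a power of two. Put

$$n_j=2^{d-j}zB^5,\qquad r=4zB,\qquad q=zB^2/16 .$$

**Definition 7** (Mazes). *A maze of level $j\le d$ is a random directed graph with $2^j$ layers of $n_0$ vertices each. It has $n_j$ disjoint paths across the layers, called **tracks**. Track $a$ begins at vertex $a$ of the first layer, called **entry** $a$, and its last vertex is **exit** $a$.*

*At level $0$, each vertex is a track. A maze $H$ of level $j+1$ consists of two independent mazes of level $j$, its **halves** $H'$ and $H''$, joined as follows.*

1. *The tracks of $H''$ are divided into fixed **blocks** of $2B$ tracks.*
2. *An injection $\mu:\{1,\dots,n_{j+1}\}\to\{1,\dots,n_j\}$ is drawn uniformly from those whose image has exactly $B$ tracks in each block. Tracks in the image are **true**, and the others are **false**.*
3. *For $a\le n_{j+1}$, the **menu** of $a$ consists of track $\mu(a)$ and the $B$ false tracks of the same block. Exit $a$ of $H'$ has an edge to the entry of each track in its menu.*
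4. *Track $a$ of $H$ is track $a$ of $H'$ followed by track $\mu(a)$ of $H''$.*

**Lemma 8** (Paths). *Each vertex of a maze reaches at most one of its exits. The only path from entry $a$ to an exit is track $a$.*

*Proof.* By induction on the level; level $0$ is trivial. A vertex of $H''$ reaches at most one exit of $H''$, and all exits of $H$ are exits of $H''$. A path from a vertex of $H'$ to an exit of $H$ must leave $H'$ through the unique exit $a$ that this vertex reaches. It then follows a track in the menu of $a$. Of these, only $\mu(a)$ ends at an exit of $H$. Uniqueness of the path from entry $a$ follows from its uniqueness in each half. ∎

Let $G$ be a maze of level $d$, together with one more layer containing a *sink* that is a child of every exit. The mazes that occur in the recursive construction of $G$ are its *submazes*.

Vertices have fixed public names. Each vertex also has a *password* of $\lambda$ bits. The password is zero for the first layer and the sink, and it is independent and uniform for all other vertices.

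A *query* consists of a vertex and a string. If the string is the password, the query **opens** the vertex, and the reply lists its children in order of name, with their passwords. Otherwise the reply only reports failure.

### 4.2 The Cost of Reaching Exits

The next lemma says that opening many exits of a maze requires opening many more exits of one of its halves. It puts no limit on memory. Its failure probability is small enough that it can later be applied to all memory contents at once.

We use a standard bound. If there are at most $Q$ trials, and each succeeds with probability at most $\theta$ given the past, then

$$\Pr[\text{at least } y \text{ successes}]\le\binom Qy\theta^y\le(eQ\theta/y)^y. \tag{1}$$

**Lemma 9** (Exits). *Let $H$ be a submaze of level $j+1$. Consider a deterministic algorithm that makes at most $Q$ queries to $G$, where $2^\lambda\ge3Q$. The probability that some prefix of its run opens at least $r$ distinct exits of $H$, but at most $q$ distinct exits of each half, is at most $3\cdot2^{-z}$.*

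*Proof.* Fix all random choices except the injection $\mu$ of $H$ and the passwords in $H''$. Call $a$ a *member* of the block that contains $\mu(a)$.

Only two kinds of replies depend on $\mu$. Opening exit $a\le n_{j+1}$ of $H'$ reveals the menu of $a$, and we then say that $a$ is *visited*. Opening exit $x$ of $H''$ reveals at most whether $x$ is true and, if so, $\mu^{-1}(x)$. Indeed, the rest of $G$ is attached to $H$ through the entries, which are fixed vertices, and through the numbers of the exits.

**Extra information.** To *expose* a block is to reveal its members and their values under $\mu$. We expose blocks on two occasions.

- A *guess* opens a vertex of $H''$ that has been neither opened nor returned as a child before. By Lemma 8, this vertex reaches at most one exit $x$ of $H''$. If it reaches one, we expose the block of $x$.
- A *collision* is the first visit to a member of an unexposed block that already has a visited member. We expose that block.

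An unexposed block thus has at most one visited member. We follow the run only while fewer than $z$ guesses and fewer than $z$ collisions have occurred, and only up to $q$ opened exits in each half.

A *test* is the first opening of an exit $x$ of $H''$ whose block is still unexposed after that query. Trace back through the parents from which the passwords were obtained. All vertices of $H''$ on this chain reach exit $x$, so none was opened by a guess. By Lemma 8, the chain passes through entry $x$, whose password came from a menu. Hence $x$ is in the menu of the only visited member $a$ of its block, and the test reveals only whether $x=\mu(a)$. If so, the test *succeeds*.

Given everything revealed so far, $\mu$ is uniform among the injections consistent with it. The password of a vertex that has been neither opened nor returned is uniform among the strings not yet tried for that vertex.

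**Guesses.** Each query is a guess with probability at most $1/(2^\lambda-Q)\le1/(2Q)$. By (1), there are $z$ guesses with probability at most $(e/2z)^z\le2^{-z}$.

**Collisions.** Call an index *free* if it is unvisited and is not a member of an exposed block. There are at least $n_{j+1}-q-2zB\ge zB^5/2$ free indices. Exchanging the values of $\mu$ on two free indices preserves everything revealed. At most $qB$ free indices belong to blocks that have a visited member. So a visit causes a collision with probability at most

$$\frac{2qB}{zB^5}=\frac1{8B^2}.$$

There are at most $q$ first visits. By (1), there are $z$ collisions with probability at most $(e/128)^z\le2^{-z}$.

**Successful tests.** Each block has at most one successful test. Until it occurs, $\mu(a)$ is uniform among the untested tracks in the menu of $a$, because exchanging the roles of two such tracks preserves everything revealed. So each of the first $B/2$ tests in a block succeeds with probability at most $2/B$.

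There are at most $q$ tests overall. By (1), the probability that $zB$ of these early tests succeed is at most $(e/8)^{zB}\le2^{-z}$. The remaining successes occur in blocks with more than $B/2$ tests, and there are at most $2q/B=zB/8$ such blocks.

**Total.** Suppose that none of the three unlikely events occurs. Each opened exit of $H$ either belongs to an exposed block or was found by a successful test. Their number is less than $2zB+zB+zB/8<r$. ∎

### 4.3 From Mazes to Planning Problems

Let $h=\log(2B)$. A *code* is a triple $(v,\pi,i)$, where $v$ is a vertex of $G$, $\pi$ is a bit string of length at most $h$, and $0\le i\le\lambda$. We require $i=0$ unless $|\pi|=h$. The string $\pi$ selects a child of $v$, and $i$ counts how many bits of that child's password have been copied. There are $O(4^dzB^6\lambda)$ codes.

**Lemma 10** (Encoding). *Suppose that there are at most $\lfloor N/2k\rfloor^k$ codes and that $2\lambda+1\le N/2$. Then $G$ defines a simulator over $N$ atoms, and problems $P_1,\dots,P_{n_d}$ over it that differ only in their initial states, such that:*

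1. *the branching factor is two, each transition flips at most $2k+1$ atoms, and the goal is a single atom;*
2. *each $P_a$ has width at most $k$ and a unique plan, of length $2^d(h+\lambda+1)$;*
3. *each simulator call can be answered with one query to $G$, and executing the plan of $P_a$ opens exit $a$.*

*Proof.* Number the codes, and write each number with $k$ digits in base $\lfloor N/2k\rfloor$. With one atom for each position and digit, a code becomes a tuple of $k$ atoms. A state consists of a code, two registers $x_0,x_1$ of $\lambda$ atoms each, and possibly the goal atom. Any remaining atoms are unused.

Consider a state with code $(v,\pi,i)$, and let $e$ be the parity of the layer of $v$. The state has no successors unless $x_e$ is the password of $v$. Malformed sets of atoms have no successors either. If the password is correct, the successors are as follows.

- If $|\pi|<h$, there are two, with codes $(v,\pi0,0)$ and $(v,\pi1,0)$.
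- If $|\pi|=h$, read $\pi$ as the position of a child $v'$ of $v$. If there is no such child, there is no successor.
- If $v'$ exists and $i<\lambda$, the successor has code $(v,\pi,i+1)$, and bit $i+1$ of the password of $v'$ is copied into $x_{1-e}$.
- If $v'$ exists and $i=\lambda$, the successor has code $(v',\varepsilon,0)$, with $\varepsilon$ the empty string. The goal atom is added if $v'$ is the sink.

States at the sink have no successors. Problem $P_a$ starts with code $(\text{entry }a,\varepsilon,0)$ and zero registers.

The first claim is immediate, and the query $(v,x_e)$ answers a call. Plans for $P_a$ correspond to paths from entry $a$ to the sink. By Lemma 8 there is exactly one, and it passes through exit $a$.

Every reachable state holds the correct password, so the codes of its successors depend only on its own code. The code also determines the depth. Let $t_0,t_1,\dots$ be the codes along the plan. Every plan for $t_i$ then has length $i$ and extends by one action to a plan for $t_{i+1}$. Plans for the last code achieve the goal optimally. Hence these tuples form an admissible set. ∎

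### 4.4 Time and Memory

**Theorem 11** (Lower bound). *Fix $k\ge1$ and let $N$ be sufficiently large. Let $S,L\ge\log^3N$ be integers with $\rho=N^k/S\ge\log^9N$. Consider any planner with $S$ bits that takes at most*

$$\rho^{\frac1{100}\log\min\{L,\rho\}}$$

*steps. There is a simulator over $N$ atoms, and a class $\mathcal Q$ of problems over it, with the following properties.*

1. *The branching factor is two, and each transition flips at most $2k+1$ atoms.*
2. *The problems differ only in their initial states. Each has an atomic goal, width at most $k$, and a unique plan, of length at most $L$.*
3. *The planner solves a uniformly random problem of $\mathcal Q$ with probability at most $2\rho^{-1/12}+2^{-S/2}$. This holds for every initial content of its memory, even one chosen with full knowledge of the simulator and of $\mathcal Q$.*

*Proof.* Let $M=\min\{L,\rho\}$, and let $\tau$ be the step bound rounded down. Set

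$$d=\lfloor\tfrac18\log M\rfloor,\quad B=2^{\lfloor\frac1{12}\log\rho\rfloor},\quad z=3S,\quad Q=n_d\tau,\quad\lambda=\lceil\log 3Q\rceil .$$

Then $\lambda=O(\log^2N)$. The number of codes is $O(S\rho^{3/4}\log^2N)=o(N^k)$, and the plan length is $O(L^{1/8}\log^2N)\le L$. So Lemma 10 applies and gives the first two properties, with $\mathcal Q=\{P_1,\dots,P_{n_d}\}$.

**One long run.** Fix the planner's random string. Run the planner on $P_1,\dots,P_{n_d}$ in turn, for exactly $\tau$ steps each, restoring the initial memory before each problem. Whenever it outputs an action, execute that action with the simulator.

This combined procedure takes $Q$ steps and makes at most one query per step. If the planner solves $P_a$, the procedure opens exit $a$. Its memory consists of the initial content, the current content, and the state reached by the output so far. This amounts to $2S+O(\log^2N)$ bits.

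**All memory contents at once.** For each step number and each value of this memory, the continuation of the procedure is a deterministic algorithm that does not depend on $G$. Apply Lemma 9 to every such continuation and every submaze of positive level. The total failure probability is at most

$$2^d\cdot Q\cdot2^{2S+O(\log^2N)}\cdot3\cdot2^{-3S}\le2^{-S/2}.$$

Suppose that no failure occurs. Then, for every initial memory, any interval of the run that opens $r$ exits of such a submaze opens more than $q$ exits of one of its halves.

**Counting steps.** An interval that opens $yr$ distinct exits of a submaze contains $y$ disjoint subintervals that open $r$ exits each. At level $0$, opening $r$ exits takes at least $r$ steps. Since $q/r=B/64$, induction shows that opening $r$ exits of a submaze of level $j$ takes at least $r(B/64)^j$ steps.

Suppose that the planner solves $n_d/B$ of the problems. This number is a multiple of $r$, so $n_d\tau\ge(n_d/B)(B/64)^d$. It follows that

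$$\log\tau\ \ge\ d(\log B-6)-\log B\ =\ \left(\tfrac1{96}-o(1)\right)\log M\,\log\rho ,$$

which contradicts the choice of $\tau$. Hence the planner solves less than a fraction $1/B\le2\rho^{-1/12}$ of the problems.

Finally, the failure probability is at most $2^{-S/2}$ for each random string. By averaging, there is a fixed $G$ for which it is at most $2^{-S/2}$ over the random string. This $G$ gives the third property. ∎

**Corollary 12** (Memory for polynomial time). *Fix $k\ge2$, and consider problems of width at most $k$ with polynomial branching factor.*

1. *For every constant $c$, they can be solved optimally in polynomial time with $O(N^k/2^{c\sqrt{\log N}})$ bits.*
2. *For every constant $\gamma>0$ and all large $N$, a simulator-based planner that solves each of them with probability at least $2/3$ within $N^\gamma$ steps needs more than $N^k/2^{11\sqrt{\gamma\log N}}$ bits.*

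*Proof.* The first claim is Theorem 5 with $\log\rho=c\sqrt{\log N}$. For the second, apply Theorem 11 with $L=N^k$ and $S=\lfloor N^k/2^{11\sqrt{\gamma\log N}}\rfloor$. Its step bound is at least $N^{1.21\gamma}$. ∎

## 5. Summary of Results and Meaning

For fixed $k\ge2$ and $0<\epsilon<k-1$, Theorems 5 and 11 give the following worst-case times with simulators.

| Memory in bits | Plan length | Time |
|---|---|---|
| $N^k/2^{O(\sqrt{\log N})}$ | any | polynomial |
| $N^k/2^{\omega(\sqrt{\log N})}$ | any | superpolynomial |
| $N^{k-\epsilon}$ | at most $N$ | $N^{\Theta(\log N)}$ |
| $N^{k-\epsilon}$ | at most $\log^3N$ | $N^{\Theta(\log\log N)}$ |

**Meaning.** A polynomial-time planner can use less than one bit per tuple, but it cannot lower the exponent $k$ in the space bound of IW($k$). The same holds for SIW$_R$, since the empty sketch has width at most $k$ on the hard problems. Hashing and other compression schemes may work well on particular domains. They cannot keep the guarantee of bounded width in polynomial time once the total memory is $N^{k-\epsilon}$.

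The hard problems fit the explanation of width given by Bonet and Geffner (2024). Following the tracks is an optimal policy for the whole class. The optimal states of the admissible tuples are exactly the states that this policy visits, so they form a closed envelope of it. IW($k$) reproduces the policy without knowing it, and the lower bound measures the memory that this requires. Training on the simulator does not remove the cost in the worst case. A learned policy, sketch, or heuristic is covered by Theorem 11 whenever its description and workspace fit in $S$ bits.

## 6. Extensions, Variations, and Limitations

**Explicit STRIPS descriptions.** The upper bound applies to them, but the lower bound does not. If P = PSPACE, the next action of an optimal plan could be computed in time polynomial in the description, with a degree independent of $k$ (Bylander, 1994). Extending the second part of Corollary 12, for all $k$, to descriptions of size $O(N^2)$ would therefore separate P from PSPACE.

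**The definition of width.** Theorem 5 uses admissible sets, the more general definition. The problems in Theorem 11 have admissible sequences in the original sense of Lipovetzky and Geffner (2012). The trade-off is thus the same under both definitions.

**Constants.** The bounds match up to polynomial factors and an absolute constant in the exponent of $\rho$. We have not determined this constant. The polynomial factor in Theorem 5 is large, and Algorithm 2 is not intended as a practical planner.

## 7. Related Work

**Width and memory.** Junyent, Gómez, and Jonsson (2021) sharpen the count of the states that IW($k$) keeps, and Singh et al. (2021) approximate novelty to save time and space. Drexler, Ståhlberg, Fritzsche, and Bonet (2026) learn terminating policies that guide a search in little space. These works concern particular algorithms, while Theorem 11 concerns all planners that use a simulator. Recent hardness results (Kaczmarczyk & Schierreich, 2026; Nguyen, 2026) address a different task, that of computing or approximating the width itself.

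**Reachability in small space.** Algorithm 1 uses the halving recursion of Savitch (1970). Handling one class at a time and storing only sparse levels are ideas of Barnes et al. (1998), who decide reachability on $n$ vertices in polynomial time and space $n/2^{\Theta(\sqrt{\log n})}$. Two changes are needed for width. A tuple does not identify a state, so checkpoints are named by the probes that produce them. And the depth at which a tuple is first seen depends on which states were kept, so the levels are chosen adaptively.

**Lower bounds.** Edmonds et al. (1999) prove a time bound of $2^{\Omega(\log^2(n/S))}$ for $S\le n^{1-\delta}$ in the NNJAG model, where an algorithm moves pebbles along edges or onto other pebbles. For larger $S$, their exponent loses a factor $\log\log n$. Their result already points to a superpolynomial bound for planners that treat states as pebbles, and we follow them in building the graph recursively and measuring progress level by level. Cutting a run into intervals and taking a union bound over memory contents is the method of Borodin and Cook (1982). Random labels have been used to pass from pebbling to general algorithms by Dwork, Naor, and Wee (2005). The junctions of Definition 7 and the analysis in Lemma 9 allow for arbitrary use of the memory and avoid the $\log\log n$ loss. The latter is what makes Corollary 12 tight.

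## 8. Conclusions

Bounded width guarantees polynomial time by means of a table with about $N^k$ entries. We have shown that this memory can be reduced by a factor of $2^{O(\sqrt{\log N})}$, both for bounded width and for sketches. For planners that rely on a simulator, every larger reduction costs superpolynomial time, at a rate that we have determined up to a constant in the exponent.
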